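# Fractional Stopped Exponents for Convex Polynomial Bandits on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear losses and well-conditioned quadratics have stopped information complexity linear in the dimension. We determine what replaces this rate for convex polynomials of moderate degree. The losses are $[0,1]$-valued convex polynomials of degree at most $k$ on the $d$-dimensional Euclidean unit ball. They have a minimizer of norm at most $1/4$ and are observed in standard Gaussian noise. For $d\ge64$, $2\le k\le d^{1/3}$, and every horizon $T$, the minimax regret is

$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt d\,T^{3/4},\ (d^2k)^{1/3}T^{2/3},\ d^{5/4}k^{1/4}\sqrt T\big\}\Big).$$

The lower bound has no logarithmic loss. Consequently, degree $d^{a}$ with $0\le a\le1/3$ (and $k\ge2$) has stopped exponent

$$\alpha_{\mathrm{stop}}=\frac{3+a}{2}.$$

Every exponent in $[3/2,5/3]$ is therefore attained. At one end, quadratics lose exponent one when their condition number is unrestricted. At the other, degree $d^{1/3}$ already forces the $d^{4/3}\sqrt T$ regret of Rajaraman and Han, and that rate is tight for this class up to logarithms.

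## 1 Introduction

Let $\mathbb B\subset\mathbb R^d$ be the Euclidean unit ball, and let $f:\mathbb B\to[0,1]$ be an unknown convex loss that does not change over time. In round $t$ the learner selects $X_t\in\mathbb B$ and receives

$$O_t=f(X_t)+\xi_t,\qquad \xi_t\overset{\text{iid}}{\sim}N(0,1).$$

Performance is measured by $R_T=\sum_{t\le T}\{f(X_t)-\min f\}$.

Xu (2026) attaches to each loss class a *stopped profile*, which compares the cost and the progress of adaptive experiments. Under a nondegeneracy condition, a profile of order $d^\alpha$ corresponds to regret of order $d^{(1+\alpha)/2}\sqrt T$. That paper finds $\alpha=1$ for linear losses and for quadratics of bounded condition number, and it asks whether fractional exponents occur. Both classes consist of polynomials. We show that these calculations cannot be extended to all quadratics, and we compute the exponent for every degree from $2$ to $d^{1/3}$, for losses with a minimizer in $\frac14\mathbb B$.

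**Where the exponent comes from.** Picture a valley around a hidden subspace, with walls of height $L$ and a floor that descends by $b$. Learning the subspace costs regret about $d^3/L$. A bounded polynomial of degree $k$ can form a corner of width $1/k$, but no narrower. A learner who ignores the subspace can therefore see the floor by probing at distance $1/k$. This takes $d^2k^2/b^2$ queries, each with regret $L/k$. The worst choice of $L$ equates the two costs:

$$\frac{d^3}{L}=\frac{d^2kL}{b^2}=\frac{d^{5/2}\sqrt k}{b}.\tag{1}$$

We prove that this calculation is exact for the whole class, whose level sets need not resemble a valley.

**Why descent is not enough.** At regret $\widetilde O(d^3/h)$, one can learn coordinates in which a random point of unit length has excess loss $h$. In these coordinates we can only place the minimizer within distance $\widetilde O(\sqrt k)$, so the usual bound for stochastic gradient descent loses a factor $k$. However, the level set has Gaussian width $\widetilde O(1)$. Our policy pays for this width instead of the radius, without learning the level set.

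**Relation to prior work.** For general convex losses, Newton methods attain $\widetilde O(d^{3/2}\sqrt T)$ (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Recent preprints, surveyed by Nguyen and Do (2026), lower the exponent on the ball to $17/12$ for Lipschitz losses and to about $1.41$ for bounded observations. Rajaraman and Han (2026) proved the lower bound $\Omega(d^{4/3}\sqrt T)$ with nonpolynomial losses that hide a tube. They and Nguyen and Do give matching upper bounds for parametric tube families, whose form is known to the learner. Our upper bound uses only convexity, boundedness, degree, and the location of a minimizer.

Our lower bound takes the hidden tube and the use of posterior Fisher information from Rajaraman and Han. Discarding a direction once its information passes a threshold appears in Nguyen and Do. We use Chebyshev walls, whose corner width is set by the degree, and compare information with regret at that width.

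The architecture of our upper bound is due to Obozov et al. (2026). They learn a Gaussian map with small level-set width and then accelerate on a soft proximal envelope whose gradients come from sampling. Their algorithm counts queries and judges only the final point. We must also pay for the loss at every query. The additional ingredients are a degree-dependent radius bound, a regularizer that charges the noise of all steps only once, and a ladder of penalties that keeps sampling inexpensive.

The regularizer builds on Gaussian smoothing and random playout in online learning (Rakhlin et al., 2012; Abernethy et al., 2014), and the acceleration on Lan (2012). Higher-order difference estimates are classical; see Bach and Perchet (2016).

Section 2 states the results and Section 3 discusses them. Appendix A proves the lower bound. Appendices B–D prove the upper bound and deduce the profile.

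## 2 Minimax regret and the stopped profile

Put $K=\frac14\mathbb B$. Let $\mathfrak P_k$ be the set of polynomials of total degree at most $k$ that are convex and $[0,1]$-valued on $\mathbb B$ and attain their minimum over $\mathbb B$ in $K$. The last condition is the one imposed on quadratics in Xu (2026, Proposition A.10). Define

$$\mathfrak R_k(d,T)=\inf_\pi\sup_{f\in\mathfrak P_k}\mathbb E_fR_T,$$

$$r_k(d,T)=\min\big\{T,\ \sqrt d\,T^{3/4},\ (d^2k)^{1/3}T^{2/3},\ d^{5/4}k^{1/4}\sqrt T\big\}.$$

The letters $c,C$ denote positive universal constants.

**Theorem 2.1 (Lower bound).** *For $d\ge64$, integers $2\le k\le d^{1/3}$, and all $T\ge1$,*

$$\mathfrak R_k(d,T)\ge c\,r_k(d,T).$$

*The bound holds even if the minimum value is known to be zero.*

**Theorem 2.2 (Matching upper bound).** *In the same range,*

$$\mathfrak R_k(d,T)\le C\,r_k(d,T)\log^C(dT).$$

We recall the profile. Fix $0<c_A<\gamma<\vartheta<1$. Consider a prior with Bayes risk in $(\vartheta b,b]$, and let $A$ be uniform on the $c_Ab$-optimal actions of the random loss. An experiment must stop by the first time the posterior risk is at most $\gamma b$. Write $\mathsf M$ for the event that it gets there, and $Z,N_Z,R_Z$ for its transcript, length, and regret. Then

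$$\Lambda_k(d,B)=\sup_{B^{-1}\le b\le1}\ \sup_{\text{priors on }\mathfrak P_k}\ \inf_{\text{experiments}}\ \frac{b^2\mathbb EN_Z+b\,\mathbb ER_Z}{I(A;Z)+d\,\mathbb P(\mathsf M)}.$$

The stopped exponent is

$$\alpha_{\mathrm{stop}}=\sup_{q\in\mathbb N}\limsup_{d\to\infty}\frac{\log\{1+\Lambda_k(d,d^q)\}}{\log d}.$$

**Theorem 2.3 (Exact stopped exponents).** *For $d\ge64$, $2\le k\le d^{1/3}$, and $B\ge d^4$,*

$$\Lambda_k(d,B)=\widetilde\Theta\big(d^{3/2}\sqrt k\big),$$

*where the notation hides powers of $\log(dB)$ and constants depending on $c_A,\gamma,\vartheta$. In particular, for $k=\max\{2,\lfloor d^a\rfloor\}$ with $0\le a\le1/3$,*

$$\boxed{\alpha_{\mathrm{stop}}=\frac{3+a}{2}.}$$

**Proof ideas.** For the lower bound, we follow the posterior scores of a hidden rotation and a hidden target. A direction is retired when the rotation becomes well known along it. In the remaining directions, a Hardy inequality shows that information about either parameter forces regret.

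For the upper bound, Markov's polynomial inequality bounds local curvature by $\widetilde O(k)$ times a Bregman divergence. A Newton method then produces coordinates with the required radius and width. An accelerated method reduces the loss by a constant factor in $\widetilde O(k)$ steps. Evaluating its regularizer costs regret $\widetilde O(d^2k^3/h)$, which fits the budget $\widetilde O(d^3/h)$ when $k\le d^{1/3}$.

**Scope.** The results concern the ball and minimizers in $K$. The policy knows $k$ and $T$, and no bound on its running time is claimed.

## 3 Consequences and the remaining question

Put $T_\star=d^{7/2}k^{-1/2}$. The minimax rate has four regimes:

| horizon | regret, up to logarithms | method |
|---|---|---|
| $T\le d^2$ | $T$ | any fixed action |
| $d^2\le T\le d^2k^4$ | $\sqrt d\,T^{3/4}$ | smoothing |
| $d^2k^4\le T\le T_\star$ | $(d^2k)^{1/3}T^{2/3}$ | polynomial interpolation |
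| $T\ge T_\star$ | $d^{5/4}k^{1/4}\sqrt T$ | interpolation in learned coordinates |

For $k=2$, even $d$, and $T\ge T_\star$, the hard losses are quadratics with condition number of order $\sqrt d$. The conditioning hypothesis in Xu's Proposition A.10 therefore cannot be dropped. At $k=d^{1/3}$ the third regime disappears, and $r_k$ coincides with the lower bound of Rajaraman and Han.

The classes are nested, so $\Omega(d^{4/3}\sqrt T)$ persists at long horizons for all larger degrees. Our upper bound does not extend past $d^{1/3}$.

The location of the minimizer raises a separate question. Near the end of an interval, a polynomial can form a corner of width $k^{-2}$. Can minimizers at a vertex of a polytope force a larger power of $k$?

## A Proof of the lower bound

### A.1 The hard family

**Lemma A.1 (Chebyshev wall).** *For each integer $k\ge2$ there is an even convex polynomial $\psi$ of degree at most $k$ such that, on $[0,2]$,*

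$$\psi'(s)\asymp\min\{ks,1\},\qquad \psi(s)\asymp\min\{ks^2,s\}.$$

*Proof.* Let $j$ be the largest odd integer at most $k/2$, and let $T_j$ be the Chebyshev polynomial. Set $\psi(0)=\psi'(0)=0$ and $\psi''(s)=T_j(s/2)^2/(js^2)$. Then $\psi$ has degree $2j$. Since $|T_j(\sin\phi)|=|\sin j\phi|$, we have $\psi''(s)\le\min\{j,1/(js^2)\}$ on $[0,2]$ and $\psi''(s)\ge cj$ on $[0,1/j]$. Integrate twice. □

**Proposition A.2 (Three costs).** *There is $c_0>0$ such that, for $d\ge64$, $k\ge2$, $0<L\le c_0$, and $0<b\le L/k$,*

$$\mathfrak R_k(d,T)\ge c\min\Big\{bT,\ \frac{d^3}{L},\ \frac{d^2kL}{b^2}\Big\}.$$

Put $m=\lfloor d/2\rfloor$ and write actions as $(x,y)\in\mathbb R^m\times\mathbb R^m$, ignoring the last coordinate if $d$ is odd. Draw $W$ from Haar measure on $SO(m)$. Independently draw $u$ uniformly from the sphere of radius $r=1/6$. With $\eta=b/(kL)\le k^{-2}$, let

$$F(x,y)=L\psi(\varrho),\qquad \varrho^2=\|y-Wx\|^2+\eta\|x-u\|^2.\tag{2}$$

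Since $\psi$ is even and convex, $F$ is a convex polynomial of degree at most $k$. It vanishes at $(u,Wu)\in K$, and $\varrho\le2$ on $\mathbb B$. Thus $F\in\mathfrak P_k$ for small $c_0$. Lemma A.1 also gives

$$F(x,y)\ge cb\|x-u\|^2.\tag{3}$$

### A.2 Projected scores

*Proof of Proposition A.2.* It suffices to bound the Bayes regret $R$ of a deterministic policy. Let $\mathcal H_t$ be its history.

*Integration by parts.* Give skew matrices the inner product $\frac12\operatorname{tr}(A^\top A')$, so that $\|A\|_{\mathrm{op}}\le\|A\|$. Let $\partial_A^W$ and $\partial_A^u$ differentiate along $We^{\tau A}$ and $e^{\tau A}u$ at $\tau=0$. For $\bullet\in\{W,u\}$, define skew matrices by

$$\langle s_t^\bullet,A\rangle=\partial^\bullet_AF(x_t,y_t),\qquad S_t^\bullet=\sum_{i\le t}\xi_is_i^\bullet.$$

Then $\langle S^\bullet_t,A\rangle$ is the derivative of the log-likelihood. The prior is rotation invariant, so

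$$\mathbb E[\partial^\bullet_AG\mid\mathcal H_t]=-\mathbb E[G\,\langle S_t^\bullet,A\rangle\mid\mathcal H_t]\tag{4}$$

for smooth $G(W,u)$. Both $G$ and $A$ may depend on $\mathcal H_t$. Differentiating (2) shows that, for every orthogonal projection $\Pi$,

$$\|\Pi s_t^W\Pi\|\le CL\|\Pi x_t\|,\qquad \|\Pi s_t^u\Pi\|\le CL\eta\min\{k,\varrho_t^{-1}\}\|\Pi x_t\|.\tag{5}$$

*Retiring directions.* Start with $\Pi_0=I$. In round $t$, if $\Pi_{t-1}x_t\ne0$, let $e$ be its unit direction. If

$$\mathbb E\big[\|\Pi_{t-1}S^W_{t-1}e\|^2\mid\mathcal H_{t-1}\big]>m^2,$$

*retire* $e$ by setting $\Pi_t=\Pi_{t-1}-ee^\top$. In all other cases set $\Pi_t=\Pi_{t-1}$. The projections are predictable.

Stop the construction at the round $\sigma$ of the $J$th retirement, where $J=\lfloor m/16\rfloor$. If $\sigma>T$, put $\bar x=T^{-1}\sum_tx_t$ and also retire the direction of $\Pi_T\bar x$, when nonzero, in a fictitious round $T+1$.

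When $e$ is retired, every skew matrix $S$ satisfies

$$\|\Pi_{t-1}S\Pi_{t-1}\|^2=\|\Pi_tS\Pi_t\|^2+\|\Pi_{t-1}Se\|^2.$$

Since $\xi_t$ is independent of $(W,u,\mathcal H_{t-1})$, telescoping $\mathbb E\|\Pi_tS_t^\bullet\Pi_t\|^2$ gives

$$\mathbb E\sum_{(t,e)\text{ retired}}\|\Pi_{t-1}S^\bullet_{t-1}e\|^2\le\mathcal I^\bullet:=\mathbb E\sum_{t\le T,\ t<\sigma}\|\Pi_ts_t^\bullet\Pi_t\|^2.\tag{6}$$

In particular, $Jm^2\,\mathbb P(\sigma\le T)\le\mathcal I^W$.

For a direction $e$ considered in round $t$, complete it to an orthonormal basis $e,e_1,\dots,e_n$ of the range of $\Pi_{t-1}$. Here $m/2+2\le n\le m$. With $A_i=ee_i^\top-e_ie^\top$, we have $\sum_i\langle S,A_i\rangle^2=\|\Pi_{t-1}Se\|^2$.

*Information forces regret.* Condition on $\mathcal H_{t-1}$ with $t<\sigma$, and suppose $s=\|\Pi_tx_t\|>0$. Then $e$ was not retired. Write

$$y_t-Wx_t=s(v-We),\qquad v=\{y_t-W(I-\Pi_t)x_t\}/s.$$

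The vector $v$ is annihilated by each $\partial^W_{A_i}$. For $\delta>0$, put $q=\|v-We\|^2+\delta$ and $G_i=\langle v,We_i\rangle/q$. We have $\sum_i\langle v,We_i\rangle^2\le q$ and $\langle v,We\rangle\ge1-\sqrt q$. Hence

$$\sum_i\partial^W_{A_i}G_i=\frac{n\langle v,We\rangle}{q}-\frac{2\sum_i\langle v,We_i\rangle^2}{q^2}\ge\frac{n-2}{q}-\frac{n}{\sqrt q}.$$

By (4), Cauchy–Schwarz, and the failure of the retirement test,

$$(n-2)\,\mathbb Eq^{-1}\le2m\,(\mathbb Eq^{-1})^{1/2}.$$

Letting $\delta\downarrow0$ yields $\mathbb E[s^2/\varrho_t^2]\le C$. Thus $\varrho_t\ge cs$ with probability at least $1/2$, and

$$\mathbb EF(x_t,y_t)\ge cL\min\{ks^2,s\}.$$

The two second moments in (5) are at most $CL^2s^2$ and $CL^2\eta^2\min\{k^2s^2,1\}$. Comparing these with the last display and summing over $t$ gives

$$\mathcal I^W\le CLR,\qquad \mathcal I^u\le CL\eta^2kR=\frac{Cb^2R}{kL}.\tag{7}$$

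*Locating the target.* For a retired direction $e$, apply (4) to $G_i=\langle e,u\rangle\langle e_i,u\rangle$. Since $\partial^u_{A_i}G_i=\langle e_i,u\rangle^2-\langle e,u\rangle^2$, conditionally on $\mathcal H_{t-1}$ we get

$$n\,\mathbb E\langle e,u\rangle^2\le r^2+r\,\mathbb E\big[|\langle e,u\rangle|\,\|\Pi_{t-1}S^u_{t-1}e\|\big].$$

Young's inequality turns this into

$$\mathbb E\langle e,u\rangle^2\le\frac{2r^2}{n}+\frac{r^2}{n^2}\mathbb E\|\Pi_{t-1}S_{t-1}^ue\|^2.$$

At most $J$ directions are retired. On $\{\sigma>T\}$ their span contains $\bar x$, so $\|\bar x-u\|^2\ge r^2-\sum_e\langle e,u\rangle^2$. By (6),

$$\mathbb E\|\bar x-u\|^2\ge r^2\Big(1-\frac{\mathcal I^W}{Jm^2}-\frac{4J}{m}-\frac{4\mathcal I^u}{m^2}\Big).$$

If $R\le c\min\{d^3/L,\ d^2kL/b^2\}$ for small $c$, then (7) makes the right side at least $r^2/2$. Convexity and (3) then give $R\ge cbT$. □

*Proof of Theorem 2.1.* Apply Proposition A.2 as follows.

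- For $T\ge T_\star$, take $b=c_0d^{5/4}k^{1/4}T^{-1/2}$ and $L=b\sqrt{d/k}\le c_0$. Then $b\le L/k$ because $k^3\le d$.
- For $d^2k^4\le T\le T_\star$, take $L=c_0$ and $b=c_0(d^2k/T)^{1/3}$. In this range $r_k\le d^3$.
- For $16d^2\le T<d^2k^4$, use the preceding case with degree $\lfloor(T/d^2)^{1/4}\rfloor$.
- For $T<16d^2$, take degree two, $L=c_0$, and $b=c_0/2$.

In each case all three costs are at least $c\,r_k(d,T)$. □

## B Local polynomial estimates

Put $p=\lceil C_0\log(dT)\rceil$. From now on, $\widetilde O$ hides factors $Cp^C$. A quantity is *negligible* if it is at most $(pdT)^C2^{-p}$, and the large constant $C_0$ is fixed last. All schedules have length polynomial in $dT$. A schedule longer than $T$ is cut off, which can only reduce regret.

Fix $f\in\mathfrak P_k$ with minimizer $x_\star\in K$. Write

$$F=f-f(x_\star),\qquad D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

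**Lemma B.1 (Differences and curvature).** *There are nodes $t_0,\dots,t_p\in[0,1/k]$, weights with $\sum_l|b_l|=\widetilde O(k)$, and $\kappa=\widetilde O(k)$, all independent of $f$, with the following property. For $x\in\frac12\mathbb B$ and $y\in\mathbb B$, up to negligible additive errors,*

$$\sum_lb_lf(x+t_l(y-x))=\langle\nabla f(x),y-x\rangle,\tag{8}$$

$$\|y-x\|^2_{\nabla^2f(x)}\le\kappa D_f(y,x).\tag{9}$$

*In particular, $\nabla^2f\preceq\widetilde O(k)I$ on $\frac12\mathbb B$.*

*Proof.* The polynomial $\phi(t)=f(x+t(y-x))$ is bounded by one on $[-1/3,1/3]$. Bernstein's growth inequality gives $|\phi(t)|\le e^{3k|t|}$ for complex $t$. Its $j$th Taylor coefficient is therefore at most $e(3k)^j$ in modulus. Put $t_*=1/(6k)$. On $[0,t_*]$, the Taylor polynomial of degree $p$ approximates $\phi$ and its first two derivatives with negligible error.

Markov's inequality states that $\|Q'\|_\infty\le2p^2\|Q\|_\infty/t_*$ on $[0,t_*]$ when $\deg Q\le p$. Differentiating the interpolant at Chebyshev nodes, whose Lebesgue constant is $O(\log p)$, gives (8).

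By convexity, $0\le\phi(t)-\phi(0)-t\phi'(0)\le t_*D_f(y,x)$ on $[0,t_*]$. Two applications of Markov's inequality give (9) with $\kappa=24kp^4$. The last claim follows by taking $\|y-x\|=1/2$, since $\|\nabla f(x)\|\le2$. □

**Extension to $\mathbb R^d$.** Choose $f_0(x)=c_1\sqrt{1+\|x\|^2}-c_2$ that is at most $-1$ on $\frac12\mathbb B$ and at least $2$ outside $\frac34\mathbb B$. Let $\varsigma$ be smooth and convex, with $\varsigma(s)=|s|$ for $|s|\ge1$. Replace $f$ by $\frac12\{f+f_0+\varsigma(f-f_0)\}$ on $\mathbb B$, and by $f_0$ elsewhere.

The new function is smooth, convex, and $C$-Lipschitz, with Hessian at most $Ck^4$. It is unchanged on $\frac12\mathbb B$ and has the same minimum. We analyze the policies on this extension. They query outside $\frac12\mathbb B$ only with negligible probability, and the actual policy plays $0$ forever if such a query is requested.

A *chart* is an invertible affine substitution $x=m+Mw$ with $m\in K$ and $\|M\|\le1/4$. We keep the names $F,K,x_\star$ in the coordinates $w$, so that $0\in K$. Throughout, $g\sim N(0,I/d)$ and

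$$\bar F(w)=\mathbb EF\big((w+g)/2\big).$$

**Lemma B.2 (Two gradient estimates).** *Fix a chart with $\mathbb EF(g)\le h$ and a point $w\in K$. Let $\Xi\sim N(0,I)$. The following hold up to negligible total variation.*

1. *With $\widetilde O(d)$ queries and expected regret $\widetilde O(d)\{F(w)+h/k\}$, one can generate $\nabla F(w)+\nu\Xi$ for a known $\nu=\widetilde O(k)$.*
2. *With $2d$ queries and expected regret $2d\bar F(w)$, one can generate $\nabla\bar F(w)+p\,\Xi+e$. Here $e$ is centered, independent of $\Xi$, and satisfies $\mathbb E\|e\|^2\le C$.*

*Proof.* Draw a Haar orthonormal basis $(e_i)$ and put $u_i=\varrho e_i$.

For part 1, take $\varrho=\mathbb E\|g\|\in[1/2,1]$. Jensen's inequality gives $\mathbb EF(\pm u_i)\le h$. A query at $w+t_l(\pm u_i-w)$ therefore has expected regret at most $F(w)+h/k$. Apply (8) for both signs, subtract, and divide by $2\varrho$. This estimates $\langle\nabla F(w),e_i\rangle$ with negligible bias. The errors are independent Gaussians with a common known variance $\widetilde O(k^2)$. Add noise if needed so that $\nu\ge1$; the bias is then negligible in total variation.

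For part 2, draw $\varrho$ independently with the law of $\|g\|$, so that each $u_i$ has the law of $g$. Let $O_i^\pm$ be observations at $(w\pm u_i)/2$. By Gaussian integration by parts, $\frac12\sum_i(O_i^+-O_i^-)u_i$ has mean $\nabla\bar F(w)$. Its noiseless part has second moment

$$\frac d4\,\mathbb E\Big[\big\{F(\tfrac{w+g}2)-F(\tfrac{w-g}2)\big\}^2\|g\|^2\Big]\le C,$$

because the difference is an odd Lipschitz function of $g$ and so has fourth moment $O(d^{-2})$. Given the directions, the observation noise is $N(0,\varrho^2I/2)$. Unless $\varrho>p$, which has negligible probability, the learner can raise this covariance to $p^2I$. □

*Proof of Theorem 2.2 for $T\le T_\star$.* For $T\le16d^2$, use $R_T\le T$.

For $16d^2\le T\le d^2k^4$, run the method of Flaxman et al. (2005) on $K$ with smoothing radius $a=\frac12(d^2/T)^{1/4}\le\frac14$. The loss is $2$-Lipschitz on $\frac12\mathbb B$, and the gradient estimate has second moment at most $2d^2/a^2$. The regret is $O(aT+d\sqrt T/a)=O(\sqrt d\,T^{3/4})$.

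For $T\ge d^2k^4$, put $a=(d^2k/T)^{1/3}\le1/k$ and use the chart $x=w/4$, with $h=C$. Run projected gradient descent on $K$ for $\widetilde O(dk^2/a^2)$ steps, using Lemma B.2(1). Its iterates have average expected excess loss at most $a$. Then play their mean. The regret is $\widetilde O(d^2k/a^2+aT)=\widetilde O((d^2k)^{1/3}T^{2/3})$. □

## C Learning a chart

**Proposition C.1 (Cost, radius, and width).** *Let $T^{-1}\le h\le1$ and $k\le d$. With expected regret $\widetilde O(d^3/h)$, one can find a chart with $\|M\|\le c/\sqrt p$ that satisfies, outside an event of negligible probability,*

$$\mathbb EF(g)\le h,\qquad \|x_\star\|^2=\widetilde O(k),\qquad \mathbb E\max_{w\in K}\Big\{\langle g,w\rangle-\frac\omega hF(w)\Big\}\le\omega.\tag{10}$$

*Here $c$ is a small constant and $1\le\omega=\widetilde O(1)$ is known.*

Obozov et al. (2026, equation (6)) have analogues of the first and third properties under a query budget. We also need the radius and the regret, so we give a full proof. It uses the derivative estimates of Bakhtiari et al. (2026). The width argument is in the spirit of the $K$-convexity bound in Pisier (1989).

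### C.1 The Newton phase

We work in the original coordinates. Set $N=\lceil p^Cd^3/h^2\rceil$ and

$$\lambda_0=Cdp,\qquad \Gamma=Cp^2\sqrt{dN},\qquad \eta=\frac1{8\Gamma},\qquad \eta'=2\kappa\eta,$$

with large constants. Start from $m_1=0$ and $P_1=\lambda_0I$. In round $t\le N$, draw $\Xi_t\sim N(0,I)$, query $Y_t=m_t+P_t^{-1/2}\Xi_t$, and put

$$\hat a_t=O_tP_t^{1/2}\Xi_t,\qquad \hat H_t=O_tP_t^{1/2}(\Xi_t\Xi_t^\top-I)P_t^{1/2},$$

$$P_{t+1}=P_t+\eta\hat H_t,\qquad m_{t+1}=\arg\min_{v\in K}\Big\{\eta'\langle\hat a_t,v\rangle+\tfrac12\|v-m_t\|^2_{P_{t+1}}\Big\}.$$

Abort if $P_{t+1}\not\succeq\lambda_0I/2$. Write $\mathbb E_t$ for expectation given the past. The two estimates have conditional means $a_t=\mathbb E_t\nabla f(Y_t)$ and $H_t=\mathbb E_t\nabla^2f(Y_t)$. Let $\bar P_t=\lambda_0I+\eta\sum_{s<t}H_s$.

**Lemma C.2 (Linearized regret).** *Outside an event of negligible probability, $\frac12\bar P_t\preceq P_t\preceq2\bar P_t$ for all $t\le N+1$, and*

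$$\frac1N\sum_{t\le N}\mathbb E_t\langle\nabla f(Y_t),Y_t-v\rangle\le3F(v)+h\qquad\text{for all }v\in K.\tag{11}$$

*Proof.* Stop the process at the first failure of the matrix comparison. Until then, $\|P_s\|$ is polynomially bounded. Outside a negligible event, we also have $|O_s|\le p$, $\|\Xi_s\|^2\le\lambda_0/32$, and hence $Y_s\in\frac12\mathbb B$.

Consider sequences $u_s\equiv u$ with $\|u\|=1$, and sequences $u_s=m_s-v$ with $v\in K$. Put $U_t=\max\{1,\max_{s\le t}\|u_s\|^2_{P_s}\}$. Outside a negligible event, simultaneously for all these sequences and all $t$,

$$\Big|\sum_{s\le t}\langle\hat a_s-a_s,u_s\rangle\Big|\le\Gamma\sqrt{U_t},\qquad \Big|\sum_{s\le t}u_s^\top(\hat H_s-H_s)u_s\Big|\le\Gamma U_t.\tag{12}$$

To see this, truncate $O_s$ at $\pm p$, which changes conditional means negligibly. While $U_t\le U$, the increments are conditionally subexponential with scales $Cp\sqrt U$ and $CpU$. Apply Bernstein's maximal inequality with failure probability $e^{-Cdp}$, and take a union bound over dyadic $U$ and $2^{-p}$-nets for $u$ and $v$. All terms have polynomial Lipschitz constants in $u$ and $v$, so the bound extends beyond the nets.

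For constant sequences, (12) gives $|u^\top(P_{t+1}-\bar P_{t+1})u|\le\frac14u^\top\bar P_{t+1}u$. The matrix comparison therefore never fails.

Put $\tau_t=\operatorname{tr}(H_tP_t^{-1})$. The formula for $\hat H_t$ and Cauchy–Schwarz give $H_t\preceq CP_t$. Hence

$$\sum_t\tau_t\le\frac C\eta\log\frac{\det\bar P_{N+1}}{\det\bar P_1}=\widetilde O(d\Gamma).$$

Fix $v\in K$. Gaussian integration by parts gives

$$q_t:=F(v)+\mathbb E_t\langle\nabla f(Y_t),Y_t-v\rangle=F(v)+\tau_t+\langle a_t,m_t-v\rangle.$$

We have $0\le\mathbb E_tD_f(v,Y_t)\le q_t$ and, by Jensen's inequality, $\mathbb E_tD_f(m_t,Y_t)\le\tau_t$. Thus (9) yields, up to a negligible error,

$$\|m_t-v\|^2_{H_t}\le2\kappa(q_t+\tau_t).\tag{13}$$

The usual projection inequality telescopes to

$$\sum_{s\le t}\langle\hat a_s,m_s-v\rangle+\frac{\|m_{t+1}-v\|_{P_{t+1}}^2}{2\eta'}\le\frac{\lambda_0}{2\eta'}+\frac{\eta}{2\eta'}\sum_{s\le t}\|m_s-v\|^2_{\hat H_s}+\frac{\eta'}2\sum_{s\le t}\|\hat a_s\|^2_{P_{s+1}^{-1}}.$$

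The last term is $\widetilde O(\eta'dN)=\widetilde O(k\Gamma)$. Let $U=U_{N+1}$ for the sequence $m_s-v$. Insert (12) and (13), and use $\Gamma\sqrt U\le U/(8\eta')+2\eta'\Gamma^2$. For some $E_0=\widetilde O(d\Gamma)$ with $E_0\ge\lambda_0/\eta'$, and all $t\le N$,

$$\frac12\sum_{s\le t}q_s+\frac{\|m_{t+1}-v\|^2_{P_{t+1}}}{2\eta'}\le NF(v)+E_0+\frac{3U}{16\eta'}.$$

Maximizing over $t$ bounds $5U/(16\eta')$ by $NF(v)+E_0$. Therefore $\sum_{s\le N}q_s\le4NF(v)+4E_0$. The choice of $N$ makes $4E_0\le Nh$. □

### C.2 Radius and width

*Proof of Proposition C.1.* Work on the event of Lemma C.2 and hold its transcript fixed. Let $Y$ have law $N^{-1}\sum_tN(m_t,P_t^{-1})$, and put

$$m=\mathbb EY,\qquad H=\mathbb E\nabla^2f(Y),\qquad \Sigma=\tfrac14P_{N+1}^{-1},\qquad M=\sqrt d\,\Sigma^{1/2}.$$

Then $\|M\|^2\le d/\lambda_0$. Since $P_t^{-1}\succeq\Sigma$, we may write $Y=Z+\Sigma^{1/2}\Xi$, with $\Xi\sim N(0,I)$ independent of $Z$. Also,

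$$\Sigma^{-1}\preceq8\lambda_0I+8\eta NH,\qquad \eta N=\widetilde O(d/h).\tag{14}$$

Taking $v=x_\star$ in (11) gives $\mathbb EF(Y)\le h$. This bounds the regret of the phase by $Nh=\widetilde O(d^3/h)$. Jensen's inequality then gives the first part of (10), and $F(m)\le h$.

By (11), $\mathbb ED_f(v,Y)\le4F(v)+h$ for $v\in K$. Using (9) with $v=x_\star$ and $v=m$ gives $\|x_\star-m\|_H^2=\widetilde O(kh)$. Together with (14), this proves the second part.

For the third part, fix $s,\epsilon>0$. Let $\varphi$ be the convex conjugate of the restriction of $F+\epsilon\|\cdot\|^2$ to $K$. The maximizer $z(\Xi)=\nabla\varphi(s\Sigma^{-1/2}\Xi)$ is Lipschitz and lies in $K$. Let $\Xi_t=t\Xi+\sqrt{1-t^2}\,\Xi'$ with an independent copy $\Xi'$, and define

$$\chi(t)=\mathbb E\langle\nabla f(Y),z(\Xi_t)-Y\rangle.$$

Convexity gives $\chi(t)\le\mathbb EF(z)$. Independence and (11) give $\chi(0)\ge-3\mathbb EF(z)-h$. Gaussian interpolation gives

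$$\chi'(t)=s\,\mathbb E\operatorname{tr}\big[\nabla^2f(Y)\,\nabla^2\varphi(s\Sigma^{-1/2}\Xi_t)\big]\ge0.$$

So $\chi$ varies by at most $4\mathbb EF(z)+h$ on $[0,1]$.

By the Hermite expansion, $\chi(t)-\chi(0)$ is a power series whose coefficients have absolute sum at most $C$. On $[0,1/2]$ its truncation at degree $p$ has negligible error. Put $A=\mathbb E\nabla^2\varphi(s\Sigma^{-1/2}\Xi)\succeq0$. Markov's inequality yields

$$s\operatorname{tr}(HA)=\chi'(0)\le Cp^2\{\mathbb EF(z)+h\}.$$

Moreover $s\operatorname{tr}A=\mathbb E\langle\Sigma^{1/2}\Xi,z\rangle\le1$. By (14),

$$\mathbb E\langle\Sigma^{-1/2}\Xi,z\rangle=s\operatorname{tr}(\Sigma^{-1}A)\le\omega d\,\{1+\mathbb EF(z)/h\},$$

where $\omega=\widetilde O(1)$ does not depend on $s$ or $\epsilon$. With $s=h/(\omega d)$, this gives $\mathbb E\varphi(s\Sigma^{-1/2}\Xi)\le h$. Let $\epsilon\downarrow0$ and pass to the chart. □

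## D Descent at the rate set by the width

Assume $k\le d^{1/3}$ and fix a chart satisfying (10). Choose a known $n=4^I=\widetilde O(k)$ with $I\ge1$ and $n\ge\|x_\star\|^2$. Put

$$\mathcal D=\{w\in K:\|w\|^2\le n\}.$$

For convex $U$ on $\mathcal D$, its *Gibbs law* has density proportional to $e^{-dU}$ on $\mathcal D$. Define

$$\operatorname{smin}U=-\frac1d\log\Big(\frac1{\operatorname{vol}\mathcal D}\int_{\mathcal D}e^{-dU}\Big).$$

Shrinking $\mathcal D$ toward a minimizer by the factor $(1+\max U-\min U)^{-1}$ shows that

$$0\le\operatorname{smin}U-\min U\le1+\log(1+\max U-\min U).\tag{15}$$

We use two facts about a sample $Z$ from the Gibbs law of a $\lambda$-strongly convex function. First, $\operatorname{Cov}Z\preceq I/(\lambda d)$ (Brascamp and Lieb, 1976). Second, for every convex $G$ (Hargé, 2004),

$$\mathbb EG(Z-\mathbb EZ)\le\mathbb EG(g/\sqrt\lambda).\tag{16}$$

### D.1 Sampling with noisy gradients

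The following is a variant of projected Langevin sampling (Bubeck et al., 2018), in which the observation noise supplies part of the diffusion.

**Lemma D.1 (Sampler).** *Let $U$ be $\lambda$-strongly convex and $L$-smooth on $\mathcal D$. Suppose a call at $w$ returns $\nabla U(w)+\nu\Xi+e$. Here $\nu$ is known, and $e$ is centered, independent of $\Xi\sim N(0,I)$, and satisfies $\mathbb E\|e\|^2\le\sigma^2$. Suppose*

$$\epsilon^{-1}\ge\max\big\{d\nu^2,\ \sigma^2+\sup\nolimits_{\mathcal D}\|\nabla U\|^2\big\}.$$

*From any start $w_0\in\mathcal D$, a procedure with $\lceil p/(\lambda\epsilon)\rceil$ calls returns $\tilde w\in\mathcal D$. It can be coupled with a Gibbs sample $Z$ so that*

$$\mathbb E\|\tilde w-Z\|^2\le4ne^{-p}+C\epsilon(L+\sigma^2)/\lambda.\tag{17}$$

*For every $u\in\mathcal D$, the expected average of $U$ over the call points is at most*

$$U(u)+\frac{\lambda}{2p}\|w_0-u\|^2+C.\tag{18}$$

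*Proof.* One step from $w$ follows the normal reflection $w_t$ in $\mathcal D$ of the path

$$w-t\{\nabla U(w)+e\}+\sqrt{2/d}\,B_t,\qquad 0\le t\le\epsilon,$$

where $B$ is Brownian motion. The learner generates the endpoint from one call by adding Gaussian noise of variance $2\epsilon/d-\epsilon^2\nu^2\ge0$. An independent Brownian bridge fills in the path.

Reflection in a convex body is well defined, and its contribution never increases the distance between two reflected paths (Tanaka, 1979). Itô's formula and the condition on $\epsilon$ give $\mathbb E\|w_t-w\|^2\le C\epsilon$.

Let $Z_t$ be the stationary reflected diffusion with drift $-\nabla U$, driven by the same $B$. Its law is the Gibbs law. The three-point identity for $D_U$ gives

$$\langle\nabla U(w)-\nabla U(Z_t),w_t-Z_t\rangle\ge\frac\lambda2\|w_t-Z_t\|^2-\frac L2\|w_t-w\|^2.$$

Setting $e=0$ moves $w_t$ by at most $\epsilon\|e\|$ and makes it independent of $e$, given the past. Hence $|\mathbb E\langle e,w_t-Z_t\rangle|\le\epsilon\sigma^2$, and

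$$\frac{d}{dt}\mathbb E\|w_t-Z_t\|^2\le-\lambda\mathbb E\|w_t-Z_t\|^2+C\epsilon(L+\sigma^2).$$

This proves (17). Similarly, within a step,

$$\frac d{dt}\mathbb E\|w_t-u\|^2\le2-2\mathbb E\langle\nabla U(w)+e,w_t-u\rangle\le C-2\{U(w)-U(u)\}.$$

Integrating over the total time, which is at least $p/\lambda$, proves (18). □

### D.2 One epoch

**Proposition D.2 (Constant-factor progress).** *Let $T^{-1}\le a\le h$ and $x_0\in\mathcal D$. There is a procedure that returns $x^+\in\mathcal D$ with*

$$\mathbb EF(x^+)\le\tfrac23F(x_0)+\widetilde O(a)$$

*and has expected regret*

$$\widetilde O\bigg(\frac{d^2kh}{a^2}+\Big(\frac{d^2k^2}{a}+\frac{d^3}{h}\Big)\Big(1+\frac{F(x_0)}a\Big)\bigg).\tag{19}$$

*Proof. The smooth objective.* Put

$$U_y(w)=\frac{F(w)}a+\frac n2\|w-y\|^2,\qquad J(y)=\operatorname{smin}U_y.$$

If $Z$ has the Gibbs law of $U_y$, then $\nabla J(y)=n(y-\mathbb EZ)$ and $\nabla^2J(y)=nI-n^2d\operatorname{Cov}Z$. Thus $J$ is nonnegative, convex, and $n$-smooth on $\mathbb R^d$. It follows that

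$$\|\nabla J\|^2\le2nJ,\qquad J(y)\le2J(x)+n\|x-y\|^2.\tag{20}$$

By (15), $J(y)\le F(y)/a+\widetilde O(1)$ on $\mathcal D$.

*The regularizer.* Let $\Psi=4\omega\bar F/h$ and $\mu=54/n$. Convexity gives $\Psi(x_\star)\le2\omega$ and $\Psi(w)\ge4\omega F(w/2)/h$. For $0\le i\le I$, define a ladder of potentials

$$V_{i,z}(w)=\Big(2-\frac iI\Big)\Psi(w)+\frac\mu2\|w\|^2-\langle z,w-x_\star\rangle.$$

The unknown $x_\star$ contributes only an additive constant. Take weights $\pi_i=2^{-i-1}$ for $i<I$ and $\pi_I=2^{-I}$. For $0\le j\le n$, put $s_j=2\sqrt{1-j/n}$ and

$$\Phi_j(\theta)=-\sum_i\pi_i\,\mathbb E\operatorname{smin}V_{i,\theta+s_jg}.$$

Each $\Phi_j$ is convex and $\mu^{-1}$-smooth, and $\Phi_{j-1}(\theta)=\mathbb E\Phi_j(\theta+2g/\sqrt n)$. The point $x_\star+\nabla\Phi_j(\theta)$ is an average of Gibbs means and lies in $\mathcal D$.

The width bound in (10) gives $\Phi_0(0)\le4\omega$. For $\|\theta\|\le2n^{3/2}$, evaluating at $x_\star$ and using (15) gives

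$$-\mathbb E\operatorname{smin}V_{i,\theta+s_jg}\ge-\ell\quad\text{for all }i,j,\qquad \ell=\widetilde O(1).\tag{21}$$

*The procedure.* Put $\theta_0=0$ and $A_j=1+j/n$. Given $\theta_j$, estimate $v_j=x_\star+\nabla\Phi_j(\theta_j)$ as follows. For each $i$, average $4^{I-i}$ independent sampler outputs for $V_{i,\theta_j+s_jg}$, each with a fresh $g$ and started at $0$. If $\|g\|>p$, output $0$ without running the sampler. Combine these averages with weights $\pi_i$ to obtain $\hat v_j\in\mathcal D$.

After computing $\hat v_0$, do the following for $j=1,\dots,n$:

1. Set $y_j=(A_{j-1}x_{j-1}+\hat v_{j-1}/n)/A_j$.
2. Run the sampler for $U_{y_j}$ from $y_j$, obtaining $\tilde w_j$.
3. Set $\theta_j=\theta_{j-1}+\tilde w_j-y_j$ and compute $\hat v_j$.
4. Set $x_j=(A_{j-1}x_{j-1}+\hat v_j/n)/A_j$.

Finally, run the sampler for $U_{x_n}$ from $x_n$, and let $x^+$ be the mean of its call points. All $x_j,y_j$ lie in $\mathcal D$, and $\|\theta_j\|\le2n^{3/2}$.

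Parts 1 and 2 of Lemma B.2 supply the gradients of $U_y$ and $V_{i,z}$, respectively. The parameters in Lemma D.1 are:

| potential | $\lambda$ | $L$ | $\nu$ | $\sigma$ | gradient norm | $\epsilon$ |
|---|---|---|---|---|---|---|
| $U_y$ | $n$ | $\widetilde O(k/a)$ | $\widetilde O(k/a)$ | $0$ | $\widetilde O(a^{-1}+k^{3/2})$ | $a^2/(p^Cdk^2)$ |
| $V_{i,z}$ | $\mu$ | $\widetilde O(k/h)$ | $\widetilde O(1/h)$ | $\widetilde O(1/h)$ | $\widetilde O(h^{-1}+k^{3/2})$ | $h^2/(p^Cd)$ |

Since $k^3\le d$, a large $C$ makes the lemma applicable and bounds (17) by $n^{-3}$ and $1/(4n)$, respectively. Conditionally on everything up to $\theta_j$, it follows that

$$\|\mathbb E\hat v_j-v_j\|\le n^{-1/2},\qquad \mathbb E\|\hat v_j-v_j\|^2\le1+\sum_i\frac{\pi_i^2n}{4^{I-i}}\le I+2.\tag{22}$$

Couple $\tilde w_j$ with an exact Gibbs sample, and let $\zeta_j$ be that sample minus its conditional mean. Then

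$$\theta_j=\theta_{j-1}+\zeta_j-\frac{\nabla J(y_j)+\delta_j}{n},\qquad \mathbb E\|\delta_j\|^2\le\frac1n.\tag{23}$$

*Charging the noise once.* Condition on the past at the start of step $j$. Write $\theta=\theta_{j-1}$ and

$$\Delta=\Phi_{j-1}(\theta)-\Phi_j(\theta)=\mathbb ED_{\Phi_j}(\theta+2g/\sqrt n,\theta).$$

By (16) and convexity, $\mathbb ED_{\Phi_j}(\theta+\zeta_j,\theta)\le\Delta/2$. Hence

$$\mathbb E\Phi_j(\theta+\zeta_j)\le\Phi_{j-1}(\theta)-\Delta/2.$$

Smoothness gives $D_{\Phi_j}(\theta',\theta'')\ge\frac\mu2\|\nabla\Phi_j(\theta')-\nabla\Phi_j(\theta'')\|^2$. We use this three times:

$$\mathbb E\|\nabla\Phi_j(\theta+\zeta_j)-\nabla\Phi_j(\theta)\|^2\le\Delta/\mu,\qquad \|\nabla\Phi_{j-1}(\theta)-\nabla\Phi_j(\theta)\|^2\le2\Delta/\mu,$$

$$\Phi_j(\theta+\zeta_j)\ge\Phi_j(\theta_j)+\frac1n\langle\nabla J(y_j)+\delta_j,v_j-x_\star\rangle+\frac\mu2\|\nabla\Phi_j(\theta+\zeta_j)-\nabla\Phi_j(\theta_j)\|^2.$$

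Up to signs, the three gradient differences add to $v_j-v_{j-1}$. Since $\mu/18=3/n$, these bounds combine to

$$\frac1n\mathbb E\langle\nabla J(y_j)+\delta_j,v_j-x_\star\rangle\le\mathbb E\big[\Phi_{j-1}(\theta_{j-1})-\Phi_j(\theta_j)\big]-\frac3n\mathbb E\|v_j-v_{j-1}\|^2.\tag{24}$$

*Progress.* Smoothness and convexity of $J$ at $y_j$ give

$$A_jJ(x_j)\le A_{j-1}J(x_{j-1})+\frac{J(x_\star)+\langle\nabla J(y_j),\hat v_j-x_\star\rangle}{n}+\frac{\|\hat v_j-\hat v_{j-1}\|^2}{2n}.\tag{25}$$

Define

$$\mathcal E_j=A_j\mathbb EJ(x_j)+\{\mathbb E\Phi_j(\theta_j)+\ell\}+\frac1{2n}\sum_{l=1}^{j}\mathbb E\|\hat v_l-\hat v_{l-1}\|^2,\qquad \mathcal E=\max\{1,\max_j\mathcal E_j\}.$$

All three terms of $\mathcal E_j$ are nonnegative, and (20) gives $\mathbb EJ(y_j)\le2\mathcal E$.

Add (24) and (25). By (20) and (22), the bias of $\hat v_j$ contributes at most $2\sqrt{\mathcal E}/n$. By (23), $\delta_j$ contributes at most $2/n$. By (22),

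$$\mathbb E\|\hat v_j-\hat v_{j-1}\|^2\le3\mathbb E\|v_j-v_{j-1}\|^2+\widetilde O(1).$$

Thus $\mathcal E_j-\mathcal E_{j-1}\le\{\widetilde O(1)+2\sqrt{\mathcal E}\}/n$. Summing and using $2\sqrt{\mathcal E}\le\mathcal E/6+6$ gives

$$\mathcal E\le\frac65\,\frac{F(x_0)}a+\widetilde O(1).\tag{26}$$

Apply (18) with $u$ the minimizer of $U_y$. In a run started at $y$, the expected average of $F/a$ over the call points is at most $(1+1/p)J(y)+C$. Since $\mathbb EJ(x_n)\le\mathcal E/2$ and $p\ge9$, the bound on $\mathbb EF(x^+)$ follows.

*Regret of the runs for $U_y$.* These $n+1$ runs make $\widetilde O(dk^2/a^2)$ calls in total. By the preceding paragraph, the call points have average expected excess loss $O(a\mathcal E)$. Lemma B.2(1) bounds their regret by

$$\widetilde O\big(d^2k^2/a^2\big)\,(a\mathcal E+h/k).$$

*Regret of the runs for $V_{i,z}$.* One run makes $\widetilde O(dn/h^2)$ calls. Its expected regret is $\widetilde O(d^2n/h)$ times the expected average of $\Psi$ over its call points. By (18) with $u=x_\star$, the expected average of $V_{i,z}$ is at most $\widetilde O(1)$.

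For $i<I$, compare with the next potential on the ladder:

$$\Psi/I=V_{i,z}-V_{i+1,z}\le V_{i,z}-\operatorname{smin}V_{i+1,z}+\widetilde O(1).$$

By (21) and the definition of $\mathcal E$, the expectation of $-\operatorname{smin}V_{i+1,z}$ is at most $\mathcal E/\pi_{i+1}$. The event $\|g\|>p$ affects this negligibly. So the expected average of $\Psi$ is $\widetilde O(2^i\mathcal E)$.

For $i=I$, use $\Psi\le V_{I,z}+2\sqrt n\,\|z\|$. Equations (20) and (23), together with $\mathbb E\|\zeta_j\|^2\le1/n$, give $\mathbb E\|\theta_j\|\le C\sqrt{n\mathcal E}$. So the expected average of $\Psi$ is $\widetilde O(n\mathcal E)$.

There are $4^{I-i}$ runs at level $i$, and only one at level $I$. Over all $n+1$ estimates $\hat v_j$, the regret is at most

$$\widetilde O\Big(n\cdot\frac{d^2n}{h}\Big)\Big(n+\sum_{i<I}4^{I-i}2^i\Big)\mathcal E=\widetilde O\Big(\frac{d^2k^3}{h}\Big)\mathcal E.$$

Now $k^3\le d$ and (26) prove (19). □

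### D.3 Completing the proofs

*Proof of Theorem 2.2 for $T\ge T_\star$.* Put

$$b=d^{5/4}k^{1/4}T^{-1/2},\qquad h=b\sqrt{d/k}\le1.$$

Learn a chart by Proposition C.1. Start from its origin, where $F\le h$. Apply Proposition D.2 with $a_l=(2/3)^lh$ for $l=0,1,\dots$, as long as $a_l\ge b$, and then play the last output.

By induction, the starting point of epoch $l$ has expected excess loss $\widetilde O((l+1)a_l)$. There are $O(\log d)$ epochs, so the total regret is

$$\widetilde O\Big(\frac{d^3}{h}+\frac{d^2kh}{b^2}+\frac{d^2k^2}{b}+bT\Big)=\widetilde O\big(d^{5/4}k^{1/4}\sqrt T\big).$$

The last equality uses $k^2\le\sqrt{dk}$. □

*Proof of Theorem 2.3.* The class $\mathfrak P_k$ is compact in the uniform topology. Assign it to the ball, and assign only the zero loss to every other body. Theorems 2.2 and 2.3 of Xu (2026) then give two statements.

1. For every $T$, $\mathfrak R_k(d,T)\le\widetilde O\big(\sqrt{d\{1+\Lambda_k(d,T)\}T}\big)$.
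2. If $8/d\le\lambda<\Lambda_k(d,B)$, then $\mathfrak R_k(d,T)\ge c_\gamma\sqrt{d\lambda T}$ for some $2\le T\le d\lambda B^2$.

The first statement at $T=d^4$, together with Theorem 2.1, gives the lower bound on $\Lambda_k(d,B)$ for $B\ge d^4$. The second, together with Theorem 2.2, gives $\lambda\le C_\gamma d^{3/2}\sqrt k\,\log^C(d\lambda B)$ for every such $\lambda$. This proves the upper bound. Taking growth rates in $d$ gives the exponent. □
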